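# Least squares against all comers: exact minimaxity under dependence and model misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiens (2025) considered regression with a misspecified response and an unknown error covariance. He showed that ordinary least squares (OLS) is minimax among generalized least squares (GLS) estimates if the design is uniform on its support, and that otherwise it can fail when bias is weighted heavily enough. We decide the question for every design and open the competition to all estimates, linear or not. One eigenvalue equation settles it. If the equation holds, OLS is minimax among all estimates. If it fails, a GLS estimate beats OLS at every positive weight on bias, by a factor that we bound sharply. The best GLS estimate is then never minimax under normal errors. Over all error laws with the permitted covariances it is nevertheless exactly minimax for every design with at most two regressors, and in several other families of problems. With three or more regressors this can fail.

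## 1. Introduction and summary

An experimenter who fits a linear model may doubt both the form of the response and the assumption of uncorrelated, homoscedastic errors. Wiens (2025) treats the two doubts together, by maximizing the integrated mean squared prediction error (IMSPE) over a ball of contaminants and a class of covariance matrices. His Theorem 2 (we use the numbering of the arXiv version) has two parts. If the design is uniform on its support, OLS is minimax among GLS estimates. If two equations involving the design both fail, OLS is not minimax once the relative weight $\nu$ on bias exceeds some $\nu_0\in(0,1)$.

This leaves undecided the designs covered by neither part, and all weights $\nu\le\nu_0$. It also leaves open whether a nonlinear estimate could do better. Hu and Wiens (2026) have since carried the associated design theory over to M-estimates, asymptotically, but they optimize the design and not the estimate.

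For a correctly specified response, minimaxity of least squares among all estimates goes back to Hodges and Lehmann (1950) and Radner (1958). Semenikhin (2004) has related results for unbounded deterministic parameters. A bounded contaminant changes the problem. For bounded parameters and normal errors, linear estimates are typically only near-minimax, to within constant or logarithmic factors; see Donoho, Liu and MacGibbon (1990), Donoho (1994), and Juditsky and Nemirovski (2018). Our statements are exact and hold in finite samples.

In §2 we give a lower bound that applies to all estimates. In §3 we characterize the designs for which OLS is minimax. The threshold $\nu_0$ is zero, one of Wiens's two equations is redundant, and whenever OLS is minimax among GLS estimates it is minimax among all estimates.

In §4 we turn to the remaining designs. There the best GLS estimate can always be improved if the errors are known to be normal. If only their covariances are restricted, it cannot be improved in a wide range of problems. These include straight line regression with any design, and quadratic or cubic regression with any symmetric design. The proof constructs least favourable error laws with discrete components. Finally we show that two is the largest number of regressors for which this holds without further conditions.

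All proofs are in the Appendix.

## 2. A lemma covering all estimates

Let $\chi=\{x_1,\dots,x_N\}$ be the design space, carrying $p<N$ linearly independent regressors. After a reparametrization, which does not affect the IMSPE, their values form an $N\times p$ matrix $Q$ with $Q'Q=I_p$. Put $\Pi=I_N-QQ'$.

A design makes $n_i\ge0$ observations at $x_i$, and $n$ in all. Let $J$ be the $n\times N$ matrix with $J_{ji}=1$ if observation $j$ is made at $x_i$, and $J_{ji}=0$ otherwise. Then $D=J'J=\operatorname{diag}(n_1,\dots,n_N)$. We assume that $X=JQ$ has rank $p$. The model is

$$
y=X\theta+J\psi+\varepsilon,\qquad \theta\in\mathbb R^p,\qquad \psi\in\Psi=\{\psi\in\mathbb R^N: Q'\psi=0,\ |\psi|\le\tau\}.
$$

The error vector has mean zero and covariance matrix in a class $\mathcal C$ satisfying

$$
\eta^2I_n\in\mathcal C\subseteq\{C:0\preceq C\preceq\eta^2I_n\}.
$$

This covers every class defined by bounding an induced matrix norm by $\eta^2$, since such norms dominate the spectral radius. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Unless stated otherwise $\tau,\eta>0$. The weight on bias is $\nu=\tau^2/(\tau^2+\eta^2)$.

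An *estimate* is any Borel function $\hat\theta(y)$. Its IMSPE is

$$
E|Q\hat\theta-Q\theta-\psi|^2=E|\hat\theta-\theta|^2+|\psi|^2 .
$$

Let $\mathcal R(\hat\theta)$ be the supremum of this over $\theta$, $\psi$ and all permitted error laws. Let $\mathcal R_{\rm nor}(\hat\theta)\le\mathcal R(\hat\theta)$ be the supremum when the errors must also be jointly normal. Without qualification, 'minimax' refers to $\mathcal R$.

The GLS estimate with precision matrix $P\succ0$ is $(X'PX)^{-1}X'Py$. The OLS estimate is $L_0y$, and we write

$$
L_0=(X'X)^{-1}X',\qquad H=I_n-XL_0,\qquad v_0=\operatorname{tr}(X'X)^{-1}.
$$

The GLS estimates are exactly the maps $y\mapsto Ly$ with $L\in\mathcal L=\{L:LX=I_p\}$. Indeed, for such an $L$ the matrix $P=L'L+H$ is positive definite and $X'P=L$. Since $LJJ'L'=I_p+LJ\Pi J'L'$, we have

$$
\mathcal R(L)=\mathcal R_{\rm nor}(L)=\eta^2\operatorname{tr}LL'+\tau^2(1+\|LJ\Pi\|^2)=\eta^2\operatorname{tr}LL'+\tau^2\|LJ\|^2. \tag{1}
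$$

This is Theorem 1 of Wiens (2025).

Let $\mathcal W$ be the set of $N\times N$ matrices $W\succeq0$ with $\operatorname{tr}W=1$ and $WQ=0$. For $W\in\mathcal W$ define

$$
\Sigma_W=\eta^2I_n+\tau^2JWJ',\qquad 
\phi(W)=\min_{L\in\mathcal L}\operatorname{tr}L\Sigma_WL'=\operatorname{tr}(X'\Sigma_W^{-1}X)^{-1}.
$$

The last equality is the Gauss–Markov theorem.

The following lemma turns a joint law for the contaminant and the residual vector into a lower bound.

**Lemma 1.** *Let $(\psi,z)$ be a random pair with*

$$
Q'\psi=0,\qquad|\psi|=\tau,\qquad E(z\mid\psi)=HJ\psi,\qquad\operatorname{cov}(z\mid\psi)=\eta^2H .
$$

*(i) For $\eta\ge0$, every estimate satisfies*

$$
\mathcal R(\hat\theta)\ge\eta^2v_0+\tau^2+E\big|L_0J\{\psi-E(\psi\mid z)\}\big|^2 .
$$

*If $z$ is normal given $\psi$, the same bound holds for $\mathcal R_{\rm nor}$.*

*(ii) If $E(\psi\mid z)$ is linear in $z$, every estimate satisfies $\mathcal R(\hat\theta)\ge\tau^2+\phi(W)$, where $W=\tau^{-2}E\psi\psi'$.*

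## 3. Ordinary least squares when the response is misspecified

Let $Q_+$ consist of the rows of $Q$ with $n_i>0$. With $ch_{\max}$ denoting the largest eigenvalue, put

$$
b_0=ch_{\max}\{(Q'DQ)^{-1}Q'D^2Q(Q'DQ)^{-1}\},\qquad b_+=ch_{\max}\{(Q_+'Q_+)^{-1}\}.
$$

By (1), $\mathcal R(L_0)=\eta^2v_0+\tau^2b_0$. Let $\kappa$ be the ratio of the largest to the smallest positive $n_i$.

**Theorem 1.** *Fix any design, and let $\tau>0$ and $\eta\ge0$, so that $\nu\in(0,1]$.*

*(i) Every estimate satisfies $\mathcal R(\hat\theta)\ge\mathcal R_{\rm nor}(\hat\theta)\ge\eta^2v_0+\tau^2b_+$.*

*(ii) The following are equivalent:*

- *(a) $b_0=b_+$;*
- *(b) OLS is minimax among GLS estimates;*
- *(c) OLS is minimax among all estimates.*

*If $\eta>0$, they are also equivalent to*

- *(d) some GLS estimate minimizes $\mathcal R_{\rm nor}$ among all estimates.*

*(iii) In all cases*

$$
\mathcal R(L_0)\le\frac{(\kappa+1)^2}{4\kappa}\,\inf_{\hat\theta}\mathcal R_{\rm nor}(\hat\theta).
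$$

*For each rational $\kappa\ge1$ the constant is best possible, even if the infimum is restricted to GLS estimates.*

**Remark 1.** Condition (a) does not involve $\nu$. For a given design, OLS is therefore minimax for every $\nu\in(0,1]$ or for none. By (iii), if the positive replication numbers differ by a factor of at most two, no estimate reduces the maximum loss of OLS by more than one ninth.

**Remark 2.** Equation (a) is the second of the two equations in Wiens's theorem. For GLS estimates, the bound in (i) follows from his Lemma 2. To extend it to all estimates we use a contaminant that leaves no trace in the residuals, a standard device in optimal recovery (see Donoho, 1994). Part (iii) then follows from a matrix Kantorovich inequality of the kind studied by Marshall and Olkin (1990).

**Example 1: Uniform designs.** If all positive $n_i$ are equal then (a) holds. Thus the positive part of Wiens's theorem is true against all estimates.

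**Example 2: Replicates at the centre.** Fit a straight line on $\chi=\{-2,-1,0,1,2\}$, with counts $(0,1,k,1,0)$ and $k\ge2$. Then $Q_+'Q_+=\operatorname{diag}(3/5,1/5)$, and

$$
b_0=\max\{5(k^2+2)/(k+2)^2,\ 5\}=5=b_+ .
$$

So OLS is minimax among all estimates, however large $k$ is. Neither part of the earlier theorem applies here.

**Example 3: Polynomials with full support.** If every $n_i>0$ then $b_+=1$. By (1), condition (a) becomes $Q'D\Pi=0$, which says that $D$ maps $\operatorname{col}(Q)$ into itself.

Suppose this holds for polynomial regression of degree $p-1$. Then $n_i=g(x_i)$ for a polynomial $g$ of some degree $d\le p-1$. If $d\ge1$, the polynomial $x^{p-d}g(x)$ of degree $p$ agrees at $N>p$ points with one of lower degree, which is impossible. Hence, among fully supported designs, OLS is minimax exactly for the uniform ones.

## 4. Minimax precision matrices against nonlinear competitors

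When OLS fails, the best GLS estimate is given by the known duality between linear minimax and linear Bayes estimation (Läuter, 1975; Pilz, 1986; Heiligers, 1993). We record the form that we need.

**Lemma 2.** *Let $W_*$ maximize the concave function $\phi$ over $\mathcal W$, and let $L_*y$ be the GLS estimate with precision matrix $\Sigma_{W_*}^{-1}$. Then $L_*$ is the unique minimizer of $\mathcal R$ over $\mathcal L$, and*

$$
\mathcal R(L_*)=\tau^2+\phi(W_*).
$$

*With $T=L_*J\Pi$, we have $T'TW_*=\|T\|^2W_*$.*

### 4.1. Exact minimaxity

If $b_0\ne b_+$, Theorem 1 shows that $L_*y$ is not minimax under normal errors. To prove it minimax for $\mathcal R$, we must find error laws that are harder than every permitted normal family.

**Theorem 2.** *The estimate $L_*y$ is minimax among all estimates, and*

$$
\inf_{\hat\theta}\mathcal R(\hat\theta)=\tau^2+\max_{W\in\mathcal W}\operatorname{tr}(X'\Sigma_W^{-1}X)^{-1},
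$$

*under either of the following conditions.*

*(i) $\mathbb R^N$ is an orthogonal direct sum of subspaces, each invariant under both $D$ and $QQ'$, and each meeting $\operatorname{col}(Q)$ in dimension at most two. In particular this holds for every design and every $\nu\in(0,1)$ when $p\le2$.*

*(ii) The regressors and the design are arbitrary, and $\tau^2\max_in_i\le\frac45\eta^2$.*

**Example 4: One regressor.** If $p=1$, then (1) equals $L(\eta^2I_n+\tau^2JJ')L'$. Weighted least squares, with weight $(\eta^2+\tau^2n_i)^{-1}$ for each observation at $x_i$, is therefore minimax among all estimates.

**Example 5: Symmetric designs.** Suppose that $\chi\subset\mathbb R$ and the design are symmetric about zero, and that a quadratic or cubic is fitted. Condition (i) holds with the subspaces of even and of odd functions on $\chi$. This covers the symmetrized designs in the simulations of Wiens (2025).

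**Example 6: Two replication numbers.** Suppose that all $n_i$ are positive and take only two values, as when $n\ge N$ observations are spread as evenly as possible. Then $D$ is an affine function of an orthogonal projection. Any two orthogonal projections have a common orthogonal decomposition into invariant subspaces of dimension at most two (Jordan's lemma; see Halmos, 1969). So (i) holds for every $p$ and all regressors.

**Remark 3.** The least favourable errors in Theorem 2 have covariance $\eta^2I_n$. They need not be independent, and their law varies with $\psi$. The use of two-point laws to make a posterior mean linear comes from Hodges and Lehmann (1950), and we claim no novelty for it in one dimension. The task here is to keep $\psi$ on a sphere while matching a second moment matrix $W_*$ that need not commute with $J'HJ$.

### 4.2. Three or more regressors

Some condition is needed in Theorem 2, and the number two cannot be increased.

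**Theorem 3.** *For each $p\ge3$ there exist $p$ regressors on $N=p+3$ points, a fully supported design, and $\tau,\eta>0$, for which*

$$
\inf_{\hat\theta}\mathcal R(\hat\theta)<\min_{L\in\mathcal L}\mathcal R(L).
$$

Thus the statement "for all regressors, designs and $\nu\in(0,1)$, some GLS estimate is minimax among all estimates" is true if and only if $p\le2$. Theorem 3 is an existence result. We do not determine the minimax estimate in its examples.

## Appendix: Derivations

**Proof of Lemma 1.** (i) The hypotheses imply that $z\in\operatorname{col}(H)$ almost surely. For $c>0$, take

$$
w\sim N(0,\eta^2(I_n-H)),\qquad\gamma\sim N(0,c(X'X)^{-1}),
$$

independent of each other and of $(\psi,z)$. Set

$$
\theta=\gamma-L_0J\psi,\qquad\varepsilon=w+z-HJ\psi .
$$

Given $(\theta,\psi)$, the error $\varepsilon$ has mean zero and covariance $\eta^2I_n$. It is normal if $z$ is normal given $\psi$. So $\tau^2$ plus the Bayes risk for $\theta$ bounds $\mathcal R$ from below, and also $\mathcal R_{\rm nor}$ in the normal case.

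Now $y=X\gamma+w+z$, which is equivalent to the pair $(\gamma+L_0w,\ z)$. The pairs $(\gamma,\gamma+L_0w)$ and $(\psi,z)$ are independent, and $L_0w\sim N(0,\eta^2(X'X)^{-1})$. The Bayes risk is therefore

$$
\frac{c\eta^2}{c+\eta^2}\,v_0+E\big|L_0J\{\psi-E(\psi\mid z)\}\big|^2 .
$$

Let $c\to\infty$.

(ii) Suppose $E(\psi\mid z)=Bz$, and put $L=L_0-L_0JBH\in\mathcal L$. Then

$$
L(J\psi+\varepsilon)=L_0w+L_0J(\psi-Bz).
$$

The vector $J\psi+\varepsilon$ has second moment matrix $\Sigma_W$. Hence the bound in (i) equals $\tau^2+\operatorname{tr}L\Sigma_WL'$, which is at least $\tau^2+\phi(W)$. ∎

**Proof of Theorem 1.** Let $I_+$ be the diagonal projection onto the support of the design. Then $JI_+=J$ and $Q'I_+Q=Q_+'Q_+$.

(i) Let $u$ be a unit eigenvector of $Q_+'Q_+$ for its least eigenvalue $\lambda=1/b_+\in(0,1]$. If $\lambda=1$, apply Lemma 1(i) with any constant $\psi\in\Psi$ of length $\tau$ and with $z$ normal.

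If $\lambda<1$, put

$$
\psi_0=\Pi(I_N-I_+)Qu=(I_N-I_+)Qu-(1-\lambda)Qu .
$$

Then $|\psi_0|^2=\lambda(1-\lambda)$ and $J\psi_0=-(1-\lambda)Xu$, so $HJ\psi_0=0$. Take $\psi=\pm\tau\psi_0/|\psi_0|$ with equal probabilities, and independently take $z\sim N(0,\eta^2H)$. Then $E(\psi\mid z)=0$ and

$$
|L_0J\psi|^2=\tau^2(1-\lambda)/\lambda=\tau^2(b_+-1).
$$

Lemma 1(i) gives the bound.

(ii) By (i), (a) implies (c) and (d). Clearly (c) implies (b).

Suppose that (a) fails, so that $b_0>b_+$ by (i). With $D^-$ the Moore–Penrose inverse of $D$, let

$$
L_+=(Q_+'Q_+)^{-1}Q'D^-J'\in\mathcal L .
$$

This is the estimate given by Wiens's matrix $P_0$. It has $\|L_+J\|^2=b_+$.

Put $L_t=L_0+t(L_+-L_0)$ for $0\le t\le1$. Since $(L_+-L_0)X=0$, we have $(L_+-L_0)L_0'=0$. By (1) and the convexity of $\|\cdot\|^2$,

$$
\mathcal R(L_t)\le\mathcal R(L_0)+\eta^2t^2\operatorname{tr}(L_+-L_0)(L_+-L_0)'-\tau^2t(b_0-b_+).
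$$

This is less than $\mathcal R(L_0)$ for small $t>0$. So (b) fails, and $L_0$ does not minimize $\mathcal R_{\rm nor}$ either.

To see that (d) fails, it remains to show that when $\eta>0$ no $L\in\mathcal L$ other than $L_0$ minimizes $\mathcal R_{\rm nor}$. Since $LH=L-L_0\neq0$, there is a unit vector $e$ with $h=HL'e\ne0$. Put

$$
Y=e'(Ly-\theta),\qquad Z=h'y .
$$

Their joint law does not involve $\theta$. Choose $b$ bounding $|EY|$ and $|EZ|$ over $\Psi$. Let $c=2b+1$ and $g(x)=\operatorname{sign}(x)(|x|-c)_+$.

Under $N(0,C)$ errors, the estimate $Ly-\alpha g(Z)e$ has IMSPE

$$
\rho-2\alpha A+\alpha^2B,\qquad A=E\{Yg(Z)\},\quad B=Eg(Z)^2,
$$

where $\rho$ is the IMSPE of $Ly$. The functions $\rho,A,B$ are continuous on the compact set $\Psi\times\{0\preceq C\preceq\eta^2I_n\}$.

At any maximizer of $\rho$ we have $\operatorname{tr}L(\eta^2I_n-C)L'=0$, and hence $CL'=\eta^2L'$. So at such a point $\operatorname{cov}(Y,Z)=\eta^2|h|^2$ and $0<\operatorname{var}Z\le\eta^2|h|^2$. Gaussian integration by parts gives

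$$
A=EY\cdot Eg(Z)+\eta^2|h|^2\Pr(|Z|>c).
$$

For standard normal $\xi$ and $x>0$, Mills' inequality gives $E(\xi-x)_+\le\Pr(\xi>x)/x$. Applying this to both tails of $Z$,

$$
E|g(Z)|\le\eta^2|h|^2\Pr(|Z|>c)/(b+1).
$$

Since $|EY|\le b$, it follows that $A>0$ at every maximizer of $\rho$.

By compactness, $A$ exceeds a positive constant on an open neighbourhood of the maximizers, $\rho$ is bounded away from its maximum off this neighbourhood, and $B$ is bounded. A small $\alpha>0$ therefore strictly reduces the supremum.

(iii) Let $D_+$ be the diagonal matrix of positive counts, with least entry $a$ and greatest entry $b$. Put

$$
c=\frac{(a+b)^2}{4ab},\qquad R=Q_+'Q_+,\qquad A=Q_+R^{-1/2},\qquad B=A'D_+A .
$$

We have $A'A=I_p$ and $D_+^2\preceq(a+b)D_+-abI$. Also $(a+b)x-ab\le cx^2$ for all real $x$. Hence

$$
A'D_+^2A\preceq(a+b)B-abI_p\preceq cB^2 ,
$$

and so

$$
b_0=ch_{\max}\{R^{-1/2}B^{-1}A'D_+^2AB^{-1}R^{-1/2}\}\le cb_+ .
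$$

Since $c=(\kappa+1)^2/(4\kappa)\ge1$, the inequality follows from (i).

For sharpness take $N=2$, $p=1$, counts $(a,b)$ and $Q=(\sqrt b,\sqrt a)'/\sqrt{a+b}$. Then $b_0=c$ and $b_+=1$, so $\mathcal R(L_0)/\mathcal R(L_+)\to c$ as $\eta\to0$. ∎

**Proof of Lemma 2.** The function $\phi$ is concave, being a minimum of affine functions. Its derivative at $W_*$ in the direction $W-W_*$ is $\tau^2\operatorname{tr}T(W-W_*)T'$, and this is nonpositive for all $W\in\mathcal W$. Thus

$$
\operatorname{tr}TW_*T'=\max_{W\in\mathcal W}\operatorname{tr}TWT'=\|T\|^2 .
$$

This gives $T'TW_*=\|T\|^2W_*$. With (1) it also gives $\mathcal R(L_*)=\tau^2+\phi(W_*)$.

Every $L\in\mathcal L$ has $\mathcal R(L)\ge\tau^2+\operatorname{tr}L\Sigma_{W_*}L'\ge\tau^2+\phi(W_*)$. Uniqueness follows from the strict convexity of (1). ∎

**Proof of Theorem 2.** We shall construct a random $\psi\in\Psi$ with $|\psi|=\tau$ and $E\psi\psi'=\tau^2W_*$, orthonormal vectors $e_j\in\operatorname{col}(H)$, and a random vector $t=(t_j)$, such that

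$$
\eta\sum_jE(t_j\mid\psi)e_j=HJ\psi,\qquad\operatorname{cov}(t\mid\psi)=I,\qquad E(\psi\mid t)\text{ is linear in }t. \tag{A.1}
$$

This suffices. Let $z$ be the sum of $\eta\sum_jt_je_j$ and an independent centred normal vector with covariance $\eta^2(H-\sum_je_je_j')$. Then Lemma 1(ii) applies, and by Lemma 2 its bound equals $\mathcal R(L_*)$.

(i) *Step 1: splitting $W_*$ into blocks of rank at most two.* If $T=0$, the identity $L_*\Sigma_{W_*}H=0$ reduces to $L_*H=0$. Then $L_*=L_0$ and $b_0=1\le b_+$, and Theorem 1(i) completes the proof. So assume $T\ne0$.

Let $E_k$ be the orthogonal projections onto the given subspaces, and let $S=\sum_k\pm E_k$ for any choice of signs. Then $S$ commutes with $D$ and $QQ'$. The matrix $O=Q'SQ$ is symmetric and orthogonal, and $SQ=QO$.

From $J'\Sigma_W=(\eta^2I_N+\tau^2DW)J'$ we obtain

$$
U_W:=J'\Sigma_W^{-1}J=(\eta^2I_N+\tau^2DW)^{-1}D,\qquad\phi(W)=\operatorname{tr}(Q'U_WQ)^{-1}.
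$$

Hence $U_{SWS}=SU_WS$ and $\phi(SWS)=\phi(W)$. Averaging over the signs and using concavity, we may take $W_*$ to commute with every $E_k$. By uniqueness this does not change $L_*$.

If a symmetric $U$ commutes with $S$ and $Q'UQ$ is invertible, then $O$ commutes with $Q'UQ$. So $A_U=(Q'UQ)^{-1}Q'U$ satisfies $A_US=OA_U$. We use this twice.

- With $U=D$, it shows that $J'HJ=D-DQA_D$ commutes with every $S$, and hence with every $E_k$.
- With $U=U_{W_*}$ we have $A_U=L_*J$. Hence $TS=(Q'SQ)T$ for every $S$, and so $TE_k=(Q'E_kQ)T$.

By hypothesis $Q'E_kQ$ has rank at most two. By Lemma 2, so does

$$
W_k:=E_kW_*=\|T\|^{-2}(TE_k)'TW_* .
$$

*Step 2: the least favourable law.* In each $\operatorname{col}(W_k)$ choose an orthonormal basis that diagonalizes the quadratic form $J'HJ$. Call these vectors $u_i$. They fall into blocks of size one or two. They are orthonormal, and by Step 1 the vectors $HJu_i$ are mutually orthogonal, both within and between blocks.

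Put $w_{ij}=u_i'W_*u_j$. Then $w_{ii}>0$ and $\sum_iw_{ii}=1$. Take fair signs $\sigma_i$, independent between blocks. Within a block $\{i,j\}$ give them the joint probabilities

$$
\tfrac14\big\{1+\sigma_i\sigma_jw_{ij}/\sqrt{w_{ii}w_{jj}}\big\}.
$$

Then $\psi=\tau\sum_i\sqrt{w_{ii}}\,\sigma_iu_i$ has length $\tau$ and second moment matrix $\tau^2W_*$. Moreover

$$
HJ\psi=\eta\sum_{i:\,a_i>0}a_i\sigma_ie_i,\qquad a_i=\frac{\tau\sqrt{w_{ii}}\,|HJu_i|}{\eta},\qquad e_i=\frac{HJu_i}{|HJu_i|}.
$$

Given the signs, let the $t_i$ with $a_i>0$ be independent, take the two values $\pm\sqrt{1+a_i^2}$, and have means $a_i\sigma_i$. Their variances are one, so the first two conditions of (A.1) hold.

By independence between blocks, $E(\sigma_i\mid t)$ depends only on the coordinates of $t$ in the block of $i$. It is an odd function of them, because $(\sigma,t)$ and $(-\sigma,-t)$ have the same law. An odd function of at most two signs is linear. This gives the third condition.

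(ii) Let $g_k$ be an orthonormal eigenbasis of $W_*^{1/2}J'HJW_*^{1/2}$. Write the nonzero vectors $W_*^{1/2}g_k$ as $\sqrt{\pi_k}\,u_k$ with $|u_k|=1$. Then $W_*=\sum_k\pi_ku_ku_k'$, the $\pi_k$ sum to one, and the $HJu_k$ are mutually orthogonal. Put

$$
a_k=\tau|HJu_k|/\eta,\qquad\alpha_k=a_k/(1+\pi_ka_k^2).
$$

Since $\|J\|^2=\max_in_i$, we have $a_k^2\le4/5$. The coordinates of $t$ are indexed by the $k$ with $a_k>0$, and for these we set $e_k=HJu_k/|HJu_k|$.

Draw an index $\iota$ with probabilities $\pi_k$ and an independent fair sign $\sigma$, and put $\psi=\tau\sigma u_\iota$. Given $\iota=k$ and $\sigma$, generate $t$ by one of two mechanisms. If $a_k=0$, the clauses concerning $t_k$ are omitted.

- With probability $4/5$, set every $|t_j|=\sqrt5/2$. The signs are independent. They are fair for $j\ne k$, and the sign of $t_k$ has mean $\sigma\alpha_k\sqrt5/2$.
- With probability $1/5$, set $t_j=0$ for $j\ne k$ and $|t_k|=\sqrt5\,a_k$. The sign of $t_k$ has mean $\sigma\pi_k\alpha_k\sqrt5\,a_k$.

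These means are admissible, because

$$
\alpha_k\frac{\sqrt5}{2}\le a_k\frac{\sqrt5}{2}\le1,\qquad
\frac{\sqrt5\,\pi_ka_k^2}{1+\pi_ka_k^2}\le\frac{4\sqrt5}{9}<1 .
$$

Given $\iota=k$ and $\sigma$, the coordinate $t_k$ has mean $\sigma\alpha_k(1+\pi_ka_k^2)=\sigma a_k$ and second moment $1+a_k^2$. The other coordinates have mean zero and variance one, and all cross moments vanish. Thus the first two conditions of (A.1) hold.

Under the first mechanism, the likelihood of $(k,\sigma)$ is proportional to $1+\sigma\alpha_kt_k$. Under the second, a nonzero $t$ reveals $k$, and the likelihood of $\sigma$ is proportional to $1+\sigma\pi_k\alpha_kt_k$. The value $t=0$ arises only when $a_\iota=0$, and says nothing about $\sigma$. Under either mechanism, therefore, the posterior mean of $\sigma1\{\iota=k\}$ is $\pi_k\alpha_kt_k$ if $a_k>0$, and zero otherwise. Hence

$$
E(\psi\mid t)=\tau\sum_{k:\,a_k>0}\pi_k\alpha_kt_ku_k,
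$$

which completes (A.1). ∎

Theorem 3 rests on the insolubility of a moment problem. Put

$$
\delta=10^{-3},\qquad k_1=1-\delta,\qquad k_2=1-2\delta,\qquad\Lambda=\operatorname{diag}(4,1,4).
$$

With $\mathbf 1=(1,1,1)'$ and $0\le h<\delta/2$, put

$$
K_h=\operatorname{diag}(k_1,k_2,1-h),\qquad M_h=\{(1-h)\mathbf 1\mathbf 1'+hI_3\}/9 .
$$

Note that $\operatorname{tr}M_h\Lambda=1$.

**Lemma 3.** *For some $h\in(0,\delta/2)$ there are no random vectors $s,m$ in $\mathbb R^3$ satisfying, almost surely,*

$$
s'M_hs=1,\quad E(s\mid m)=m,\quad E(m\mid s)=K_hs,\quad\operatorname{cov}(m\mid s)=K_h(I_3-K_h)\Lambda. \tag{A.2}
$$

**Proof of Lemma 3.** Suppose that a solution exists for every such $h$.

*Step 1: passage to $h=0$.* Let $\mathcal S$ be the convex hull of the compact support of $s$. Then $m=E(s\mid m)\in\mathcal S$ almost surely, and so $K_hs=E(m\mid s)\in\mathcal S$ almost surely. It follows that $K_h\mathcal S\subseteq\mathcal S$.

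On $\mathcal S$ we have $|\mathbf 1'x|\le3/\sqrt{1-h}\le4$. Hence $|\mathbf 1'K_h^jx|\le4$ on $\mathcal S$ for $j=0,1,2$. These three linear forms make up a Vandermonde matrix whose nodes are at least $\delta/2$ apart. So $\mathcal S$ is bounded uniformly in $h$.

Take a weak limit of the laws of $(s,m)$ along a sequence $h\to0$. The conditions in (A.2) can be written as identities between expectations of continuous functions, so they pass to the limit. We obtain a bounded solution with $h=0$.

*Step 2: reduction to the plane.* When $h=0$, (A.2) forces $m_3=s_3$. Thus $s_3$ is a function of $m$ as well as of $s$. Let $E_3$ denote expectation given $s_3$. For $i,j\le2$,

$$
E_3s_i=E_3m_i=k_iE_3s_i,
$$

$$
k_jE_3s_is_j=E_3s_im_j=E_3m_im_j=k_ik_jE_3s_is_j+k_i(1-k_i)\Lambda_{ij}.
$$

So $E_3s_i=0$ and $E_3s_is_j=\Lambda_{ij}$. Applying $E_3$ to $(s_1+s_2+s_3)^2=9$ gives $5+s_3^2=9$.

After changing the sign of $(s,m)$ if necessary, the event $\{s_3=-2\}$ has positive probability. Condition on it and drop the third coordinates. With $K=\operatorname{diag}(k_1,k_2)$ and $u(x)=x_1+x_2$, we now have bounded planar vectors satisfying

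$$
u(s)\in\{-1,5\},\qquad Es=0,\qquad Ess'=\operatorname{diag}(4,1),
$$

$$
E(s\mid m)=m,\qquad E(m\mid s)=Ks,\qquad\operatorname{cov}(m\mid s)=\operatorname{diag}\{4\delta(1-\delta),\ 2\delta(1-2\delta)\}.
$$

*Step 3: third moments.* We have

$$
k_2^2Es_1s_2^2=Es_1m_2^2=Em_1m_2^2=Es_2m_1m_2=k_1k_2Es_1s_2^2 .
$$

As $k_1\ne k_2$, this gives $Es_1s_2^2=0$. In the same way $Es_1^2s_2=0$.

Multiply the identity $u(s)^2=4u(s)+5$ by $s_2$ and take expectations. The result is $Es_2^3=4Es_2^2>0$. So the support of $s$ contains a point with $s_2\ge4$.

*Step 4: an extreme point of the support.* Let $\mathcal S$ now be the convex hull of the planar support. As before, $m\in\mathcal S$ almost surely and $K\mathcal S\subseteq\mathcal S$. Also $-1\le u\le5$ on $\mathcal S$.

A support point $x$ with $u(x)=-1$ satisfies $u(Kx)=-1+\delta-\delta x_2\ge-1$, so that $x_2\le1$. The point found in Step 3 therefore has $u=5$.

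The function $\ell(x)=x_2-x_1=2x_2-u(x)$ is at most $3$ at support points with $u=-1$, and at least $3$ at the point from Step 3. So its maximum over $\mathcal S$ is attained at a support point $s^*=(5-t,t)'$ with $t\ge4$.

To bound $t$, choose $j$ with $q=k_1^j\in[1/4,1/2]$. Since $k_2\le k_1^2$,

$$
-1\le u(K^js^*)=5k_1^j-t(k_1^j-k_2^j)\le5q-t(q-q^2).
$$

Hence $t\le(7/2)/(3/16)<19$.

*Step 5: the contradiction.* The product $\{5-u(m)\}\{\ell(s^*)-\ell(m)\}$ is nonnegative almost surely. Further,

$$
\operatorname{cov}\{u(m),\ell(m)\mid s\}=2\delta(1-2\delta)-4\delta(1-\delta)=-2\delta .
$$

Taking the conditional expectation of the product gives

$$
\{5-u(Ks)\}\{\ell(s^*)-\ell(Ks)\}\ge2\delta
$$

almost surely, and so by continuity at every support point. At $s=s^*$ this reads $\delta^2(5+t)(3t-5)\ge2\delta$. But

$$
\delta(5+t)(3t-5)\le10^{-3}\cdot24\cdot52<2 . \qquad ∎
$$

**Proof of Theorem 3.** Fix $h$ as in Lemma 3, and write $K=K_h$ and $M=M_h$. Put

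$$
\Gamma=\Lambda(K^{-1}-I_3)\succ0,\qquad G=M^{1/2}(I_3-K)^{-1},\qquad r=1+\operatorname{tr}GK\Gamma KG' .
$$

*Step 1: an auxiliary problem.* We observe $x=s+\zeta$, where $s'Ms\le1$, $E\zeta=0$ and $\operatorname{cov}\zeta\preceq\Gamma$, and we estimate $Gs$. The rule $GKx$ has error $-M^{1/2}s+GK\zeta$, so its mean squared error is at most $r$.

Since $\operatorname{tr}M\Lambda=1$, every matrix $B$ satisfies

$$
\max_{s'Ms\le1}|(G-B)s|^2+\operatorname{tr}B\Gamma B'\ \ge\ \operatorname{tr}\{(G-B)\Lambda(G-B)'+B\Gamma B'\}\ \ge\ r. \tag{A.3}
$$

For the second inequality, the middle expression is minimized at $B=G\Lambda(\Lambda+\Gamma)^{-1}=GK$, where it equals $r$.

*Step 2: some bounded continuous rule $d$ has maximum mean squared error $r'<r$.* Let $\mathcal P$ be the convex set of joint laws of $(s,\zeta)$ with

$$
s'Ms\le1,\qquad E(\zeta\mid s)=0,\qquad E(\zeta\zeta'\mid s)\preceq\Gamma .
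$$

This set is tight. The last two constraints say that $E\{g(s)\zeta\}=0$ and $E\{g(s)(a'\zeta)^2\}\le a'\Gamma a\,Eg(s)$ for all continuous $g\ge0$ and all vectors $a$. They survive weak limits, by uniform integrability and Fatou's lemma respectively. So $\mathcal P$ is weakly compact.

We use the minimax theorem of Fan (1953). If a function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set, then the maximum over the first and the infimum over the second may be interchanged. This applies to $E_\pi|d(s+\zeta)-Gs|^2$, with $\pi\in\mathcal P$ and $d$ bounded and continuous.

If the claim were false, some $\pi\in\mathcal P$ would thus give every such $d$ risk at least $r$. Bounded continuous functions are dense in $L^2$, so the Bayes risk under $\pi$ would be at least $r$. The rule $GKx$ would then be Bayes, with risk exactly $r$. As $G$ and $K$ are invertible, this forces

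$$
s'Ms=1,\qquad\operatorname{cov}(\zeta\mid s)=\Gamma,\qquad E(s\mid x)=Kx
$$

almost surely. Then $m=Kx$ solves (A.2), contrary to Lemma 3.

*Step 3: embedding in a regression.* Append $p-3$ zero rows to $G$ and to $d$. The bound (A.3) continues to hold for all $p\times3$ matrices $B$.

Take $\tau=1$ and $N=p+3$. For $\omega\in(0,1)$, let $\Omega\succ0$ be the covariance matrix of the stacked vector $(w-G\zeta,\ M^{1/2}\zeta)$, where $w$ and $\zeta$ are uncorrelated with covariances $\omega^2I_p$ and $\Gamma$. Diagonalize it as

$$
\Omega=(Q,Q_\perp)'\Delta(Q,Q_\perp),
$$

with $(Q,Q_\perp)$ orthogonal, $Q$ having $p$ columns, and $\Delta$ diagonal. This $Q$ defines the regressors. Take $n_i=\lceil\eta^2/\Delta_{ii}\rceil$, with $\eta$ so large that

$$
(1-\omega)\Delta\preceq\eta^2D^{-1}\preceq\Delta .
$$

The contaminants are $\psi=Q_\perp M^{1/2}s$ with $s'Ms\le1$. The vector of cell means is $\bar y=D^{-1}J'y=Q\theta+\psi+\bar\varepsilon$, and $\operatorname{cov}\bar\varepsilon\preceq\Delta$ under every permitted error law. It follows that

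$$
x:=M^{-1/2}Q_\perp'\bar y=s+\zeta,\qquad Q'\bar y+Gx=\theta+Gs+w,
$$

where now $\zeta$ and $w$ are centred, with $\operatorname{cov}\zeta\preceq\Gamma$ and $\operatorname{cov}w\preceq\omega^2I_p$. By Minkowski's inequality, the estimate $\hat\theta=Q'\bar y+Gx-d(x)$ satisfies

$$
\mathcal R(\hat\theta)\le1+\big(\sqrt{r'}+\omega\sqrt p\big)^2 .
$$

On the other hand, let $L\in\mathcal L$ and $A=LJ$. Since $AQ=I_p$, we can write

$$
A=Q'+(G-B)M^{-1/2}Q_\perp'
$$

for some $p\times3$ matrix $B$. Then $A\psi=(G-B)s$ and $\operatorname{tr}A\Delta A'=p\omega^2+\operatorname{tr}B\Gamma B'$. Since $JD^{-1}J'\preceq I_n$,

$$
\eta^2\operatorname{tr}LL'\ge\eta^2\operatorname{tr}AD^{-1}A'\ge(1-\omega)\operatorname{tr}B\Gamma B' .
$$

By (1) and (A.3), $\mathcal R(L)\ge1+(1-\omega)r$. The numbers $r'<r$ do not depend on $\omega$, so the theorem follows on taking $\omega$ small. ∎
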